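# Unbiased Penalties That Remove Spurious Minima from Bilinear Parameterizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Concave singular value penalties can be made flat at the solution, so that they cause no shrinking bias. Valtonen Örnhag, Olsson and Heyden showed how to apply them to the columns of a bilinear factorization. We ask whether such a penalty, which exerts no force at the solution, can still remove the spurious local minima of the factorization, and which penalty does this best.

We answer both questions under a restricted isometry property with constant $\delta$. Let $\kappa=(1+\delta)/(1-\delta)$. Without a penalty, rank $r$ requires more than $(\kappa-1)^2r/4$ columns in the worst case, which for $r$ columns means $\delta<1/2$. The standard unbiased penalty $f_\mu$ does not improve this threshold for any $\mu$. The same penalty multiplied by $1-\delta$ does, and no differentiable concave penalty does better. For nearly equal singular values the requirement drops to $(\sqrt\kappa-1)^2r$ columns, and $1/2$ becomes $3/5$. We find the exact threshold for every range of singular values and give an algorithm that converges linearly from any starting point.

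## 1. Introduction

A matrix of rank $r$ is often estimated from linear measurements by solving

$$\min_{B,C}\ \|\mathcal A(BC^T)-b\|^2,\tag{1}$$

where $B\in\mathbb R^{m\times k}$, $C\in\mathbb R^{n\times k}$ and $1\le r\le k\le\min(m,n)$. The operator $\mathcal A$ has the restricted isometry property (RIP) of order $j$ with constant $\delta\in(0,1)$ if

$$\alpha\|X\|_F^2\le\|\mathcal AX\|^2\le\beta\|X\|_F^2,\qquad \alpha=1-\delta,\quad\beta=1+\delta,$$

whenever $\operatorname{rank}X\le j$. We write $\kappa=\beta/\alpha$. Under RIP of order $k+r$, the sharp condition for the absence of spurious local minima is

$$\frac kr>\rho_0:=\frac{(\kappa-1)^2}{4},\qquad\text{equivalently}\qquad\delta<\frac1{1+\sqrt{r/k}}.\tag{2}$$

A nuclear norm penalty leaves this worst case unchanged [4–7].

Valtonen Örnhag, Olsson and Heyden [1] consider $\mathcal R(X)=\sum_if(\sigma_i(X))$ with $f$ concave, and the two objectives

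$$\mathcal N(X)=\mathcal R(X)+\|\mathcal AX-b\|^2,$$

$$\mathcal D(B,C)=\sum_{i=1}^kf\Big(\frac{\|B_i\|^2+\|C_i\|^2}{2}\Big)+\|\mathcal A(BC^T)-b\|^2,$$

where $B_i,C_i$ are the columns of the factors. Their preferred penalty is

$$f_\mu(x)=\mu-\max(\sqrt\mu-x,0)^2,$$

which is unbiased because it is constant for $x\ge\sqrt\mu$. They certify that certain local minimizers of $\mathcal D$ with many zero columns are global. Local minimizers that use all $k$ columns are not covered, and these are the ones responsible for (2).

In this paper we determine what the penalty does to those minimizers. The worst spurious minima of (1) have smaller singular values than the true solution, so a penalty can act on them while being flat at the solution. However, a penalty that is too steep creates new minima near the origin. We resolve this trade-off exactly. Our contributions are:

- A formula for the number of columns that each singular value requires, for any differentiable concave penalty and for noisy data. It is sharp when the singular values are equal (Theorems 2 and 3).
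- The optimal penalty and its exact threshold when the singular values lie in an interval $(\tau,T]$. It beats (2) if and only if $(1-\delta)T<\tau$, whereas $f_\mu$ never does (Theorem 4).
- A penalty, computed from the data, that removes all spurious minima for every rank one matrix with one column and $\delta=0.56$ (Corollary 3).
- A modification of the algorithm of [1] with global linear convergence (Theorem 5).

### 1.1 Related Work

The absence of spurious minima for small $\delta$ was shown in [2, 3]. For symmetric factorizations, the sharp constant $1/2$ in rank one is due to Zhang, Sojoudi and Lavaei [4], and (2) is due to Zhang [5]. McRae and Zhang [7] give sharp recovery bounds for the factored nuclear norm problem.

The closest work is that of Ouyang, Pong and Yue [6], who prove that (2) is sharp for the nuclear norm. We use three of their devices: restriction to a subspace of low rank matrices, an inequality combining both RIP bounds, and a doubly stochastic form of von Neumann's trace inequality. Our Lemma 1 adapts the observation of Ha, Liu and Barber [8] that second order critical points are fixed points of a projected gradient step.

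For $f_\mu$, uniqueness of low rank stationary points of $\mathcal N$ is studied in [9, 10]. This does not control minimizers of $\mathcal D$ with $k$ non-zero columns, which need not be stationary for $\mathcal N$. Our optimal penalty belongs to the MCP family [11]. Matching the concavity to the lower restricted eigenvalue is a familiar way of retaining convexity [11, 12]. What is new here is its effect on the factorization, and its optimality for that purpose.

Other ways past (2) change the model or the algorithm. Tensor lifting turns certain spurious minima into saddle points [13]. Modified thresholding iterations work with a rank that is linear in $\kappa$ [14, 15]. Our results concern all local minima of one fixed bilinear objective.

## 2. Unbiased Penalties and Balanced Factors

Throughout, a *penalty* is a concave, non-decreasing, continuously differentiable function $f$ on $[0,\infty)$ with $f(0)=0$. We set

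$$w(x)=\tfrac12f'(x),\qquad p(x)=\alpha x+w(x),\qquad q(x)=\beta x+w(x),$$

and $Y(X)=\mathcal A^*(b-\mathcal AX)$. Note that $q(x)-p(x)=2\delta x$. The spectral norm is denoted by $\|\cdot\|_2$.

A pair $(B,C)$ is in *SVD form* if $B^TB=C^TC$ is diagonal. Its non-zero columns are then $\sqrt{x_i}\,u_i$ and $\sqrt{x_i}\,v_i$, where $\sum_i x_iu_iv_i^T$ is an SVD of $BC^T$. By [1, Corollary 1],

$$\mathcal D(B,C)\ge\mathcal N(BC^T),\quad\text{with equality in SVD form.}\tag{3}$$

Some normalization of the factors is necessary. Suppose that $f$ is eventually constant and that $(B,C)$ is a local minimizer of (1) with no zero column in $B$. For large $h$ the penalty is constant near $(hB,C/h)$, so this point is a local minimizer of $\mathcal D$.

The algorithm of [1] restores SVD form after every accepted step. The same effect can be built into the objective. Let $S=(B^TB+C^TC)/2$, $E=B^TB-C^TC$ and

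$$\mathcal D_\gamma=\mathcal D+\gamma\Psi,\qquad\Psi=\|E\|_F^2+\sum_{i\ne j}S_{ij}^2.$$

The first part of $\Psi$ is the balancing term of [16]. The function $\Psi$ vanishes exactly in SVD form.

We call $z$ *second order critical* for a $C^1$ function $F$ if $\nabla F(z)=0$ and

$$\limsup_{h\to0}h^{-2}\big(F(z+hd)-F(z)\big)\ge0\quad\text{for every } d.$$

All local minimizers have this property. The inequality also holds along curves $z+hd+O(h^2)$, since $\nabla F$ is continuous and vanishes at $z$.

**Theorem 1.** *If $\gamma>0$, every second order critical point of $\mathcal D_\gamma$ is in SVD form.*

*Proof.* Rotate columns $i$ and $j$ of both factors by an angle $h$. This preserves $BC^T$, $\|E\|_F$ and $\|S\|_F$. It changes $S_{ii}$ and $S_{jj}$ by $\pm\Delta$, where $\Delta=2S_{ij}h+O(h^2)$. Let $g(x)=f(x)-\gamma x^2$. By concavity of $f$, the change in $\mathcal D_\gamma$ is

$$g(S_{ii}+\Delta)+g(S_{jj}-\Delta)-g(S_{ii})-g(S_{jj})\le\big(g'(S_{ii})-g'(S_{jj})\big)\Delta-2\gamma\Delta^2.$$

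If $S_{ij}\neq0$, the first order condition gives $g'(S_{ii})=g'(S_{jj})$, and then the second order condition fails. Hence $S$ is diagonal.

Next consider the curve $(Be^{hE},Ce^{-hE})$, which also preserves the product. At $h=0$ we have $\dot S=E^2$ and $\dot E=2(ES+SE)$. Therefore

$$0=\dot{\mathcal D}_\gamma=\sum_if'(S_{ii})(E^2)_{ii}+4\gamma\big(\|BE\|_F^2+\|CE\|_F^2\big).$$

All terms are non-negative, so $BE=0$ and $CE=0$. Thus $E^2=0$, and $E=0$ by symmetry. ∎

A *terminal point* is a pair in SVD form that is second order critical for $\mathcal D_\gamma$ for some $\gamma\ge0$. This includes the local minimizers of $\mathcal D$ in SVD form, which are those studied in [1], and all local minimizers of $\mathcal D_\gamma$ with $\gamma>0$.

## 3. Overparameterization and Spurious Minima

Let $X=U\Sigma V^T$ be a compact SVD. We call $(X,Y)$ *aligned with remainder $M$* if

$$Y=Uw(\Sigma)V^T+M,\qquad U^TM=0,\quad MV=0.$$

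Stationarity of $X$ for $\mathcal N$ means that $(X,Y(X))$ is aligned with $\|M\|_2\le w(0)$.

A *target at noise level $\varepsilon$* is an aligned pair $(X^*,Y^*)$ with remainder of spectral norm at most $\varepsilon$, such that $X^*$ has rank $r$ and each of its singular values $t\in\{t_1,\dots,t_r\}$ satisfies

$$p(x)>\varepsilon\ \ (x>0),\qquad\big(p(x)-p(t)\big)(x-t)>0\ \ (x\ge0,\ x\ne t).\tag{4}$$

For $f_\mu$ this reads $\varepsilon<(1-\delta)\sqrt\mu$ and $t>\sqrt\mu/(1-\delta)$. It is the gap condition that [1, Theorem 3] imposes on $Z=X^*+Y^*$.

We define the *price* of a singular value $t$ by

$$\rho_f(t)=\max_{s>0,\ y\le q(s)}\ \frac{\big(y-p(t)\big)\big(q(t)-y\big)}{\big(p(s)-\varepsilon\big)\big(q(s)-\varepsilon\big)}.\tag{5}$$

The maximum exists under (4). Indeed, the numerator is positive only if $p(t)<y<q(t)$. In that case $q(s)>p(t)>q(0)$, which keeps $s$ away from zero, and the denominator tends to infinity with $s$.

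The price is measured in columns. We require real numbers $k_1,\dots,k_r$ with

$$\sum_{j=1}^rk_j=k,\qquad k_j\ge1,\qquad k_j>\rho_f(t_j).\tag{6}$$

This holds in particular if $k/r>\max_j\rho_f(t_j)$.

**Theorem 2.** *Let $\mathcal A$ have RIP of order $k+r$ with constant $\delta$. Suppose that $(X^*,Y(X^*))$ is a target and that (6) holds. Then every terminal point has $BC^T=X^*$, and $X^*$ is the unique minimizer of $\mathcal N$ over $\operatorname{rank}X\le k$.*

The price cannot be lowered for any penalty, singular value or noise level.

**Theorem 3.** *Let $t>0$ and $\varepsilon\ge0$ satisfy (4), let $m,n\ge k+r$, and suppose that $k/r<\rho_f(t)$. Then there exist $\mathcal A$, with RIP constant $\delta$ of all orders, and $b$ such that:*

1. *there is a target $(X^*,Y(X^*))$ at noise level $\varepsilon$ with $t_1=\dots=t_r=t$;*
2. *on the set $\operatorname{rank}X\le k$, the function $\mathcal N$ has a local minimizer $\bar X$ with $\mathcal N(\bar X)>\mathcal N(X^*)$.*

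*If $\varepsilon=w(t)=0$, then $b=\mathcal AX^*$.*

Both theorems are proved in Appendix A. By (3), the SVD form of $\bar X$ is a spurious local minimizer of $\mathcal D_\gamma$ for every $\gamma\ge0$.

We first apply the theorems without using the size of the singular values.

**Corollary 1.** *Suppose that $w(x)+\omega x\ge\varepsilon$ for all $x\geq0$. Then every target satisfies (6) if*

$$\delta\big(1+\sqrt{r/k}\big)<1-\omega.\tag{7}$$

*For $f_\mu$ one can take $\omega=\varepsilon/\sqrt\mu$.*

*If $w$ is $\omega$-Lipschitz with $\omega<\alpha$, the statement applies to every stationary point of rank $r$, with $\varepsilon=w(0)$. If also $w'(0)=-\omega$ and $m,n\ge k+r$, spurious minima can occur whenever (7) is strictly reversed.*

*Proof.* Put $K=1+2\delta/(\alpha-\omega)$. Since $p(x)-\varepsilon\ge(\alpha-\omega)x$, we have $q-\varepsilon\le K(p-\varepsilon)$. For $p(t)<y<q(t)$, write $z=y-\varepsilon$ and $P=p(t)-\varepsilon$. The numerator of (5) is at most

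$$(z-P)(KP-z)\le\frac{(K-1)^2z^2}{4K},$$

and the denominator is at least $z^2/K$. Hence $\rho_f\le(K-1)^2/4$, and this is less than $k/r$ exactly when (7) holds. The claim for $f_\mu$ follows from $w(x)=\max(\sqrt\mu-x,0)$ and $\varepsilon<\sqrt\mu$.

In the Lipschitz case $p$ is strictly increasing, so (4) holds for all $t$. If $w'(0)=-\omega$, take $s=2t/(K+1)$ and $y=q(s)$. The quotient in (5) tends to $(K-1)^2/4$ as $t\to0$, and Theorem 3 applies. ∎

For $\omega=0$ this is the threshold of [6] for least squares. It also gives the exact thresholds for the MCP, Log, ETP and Geman penalties of [1] when $\omega=|f''(0)|/2<\alpha$. Thus concavity is harmful in the worst case over all data. The next section shows that it helps when the signal is well separated from the noise.

## 4. The Optimal Penalty

We now take exact data, $b=\mathcal AX_0$ and $\varepsilon=0$. Whether an unbiased penalty helps is decided by its derivative at a single point.

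**Corollary 2.** *If $t$ satisfies (4) and $f'(t)=0$, then $\rho_f(t)\le\rho_0$. The inequality is strict if and only if $f'((1-\delta)t)>0$.*

*Proof.* For $\alpha t<y<\beta t$, the quotient in (5) equals

$$\frac{(y-\alpha t)(\beta t-y)}{y^2}\cdot\frac{y^2}{q(s)^2}\cdot\frac{q(s)}{p(s)}.$$

The three factors are at most $\rho_0/\kappa$, $1$ and $\kappa$. Equality holds exactly when $y=\alpha\beta t$, $y=q(s)$ and $w(s)=0$, respectively. These conditions can be met together if and only if $w(\alpha t)=0$. ∎

Let $0<\tau<T$. We say that $f$ *recovers* $(\tau,T]$ if every terminal point has $BC^T=X_0$, for all $X_0$ of rank $r$ with non-zero singular values in $(\tau,T]$ and all $\mathcal A$ with RIP of order $k+r$ and constant $\delta$. Define

$$f^\star(x)=(1-\delta)f_{\tau^2}(x)=(1-\delta)\big(\tau^2-\max(\tau-x,0)^2\big)$$

and

$$\rho^\star(c)=\begin{cases}c\,(\sqrt\kappa-1)^2,&1\le c\le\sqrt\kappa,\\[2pt](\kappa-c)(c-1),&\sqrt\kappa\le c\le\frac{\kappa+1}2,\\[2pt]\frac14(\kappa-1)^2,&c\ge\frac{\kappa+1}2.\end{cases}$$

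This function is continuous and non-decreasing. It is smaller than $\rho_0$ exactly when $c<(\kappa+1)/2=1/(1-\delta)$.

**Theorem 4.** *Part (a) holds in all dimensions, and parts (b) and (c) hold when $m,n\ge k+r$.*

*(a) If $k/r>\rho^\star(T/\tau)$, then $f^\star$ recovers $(\tau,T]$.*

*(b) If $k/r<\rho^\star(T/\tau)$, then no penalty recovers $(\tau,T]$.*

*(c) If $k/r<\rho_0$, then no $f_\mu$ recovers any interval $(\tau,T]$.*

*In (b) and (c) recovery fails at a local minimizer.*

*Proof.* (a) For $f^\star$ we have

$$p(s)=\alpha\max(\tau,s)=\max(\alpha\tau,\,q(s)/\kappa).$$

Hence (4) holds for every $t>\tau$, and $(X_0,0)$ is a target. The denominator of (5) increases with $q(s)$, so the maximum has $q(s)=y$. Substituting $y=\alpha\tau z$ and $c=t/\tau$ gives

$$\rho_{f^\star}(t)=\max_{c\le z\le\kappa c}\ \frac{(z-c)(\kappa c-z)}{z\max(1,z/\kappa)}.\tag{8}$$

The expression valid for $z\le\kappa$ is unimodal, with peak value $c(\sqrt\kappa-1)^2$ at $z_1=c\sqrt\kappa$. The expression valid for $z\ge\kappa$ is unimodal, with peak value $\rho_0$ at $z_2=2\kappa c/(\kappa+1)<z_1$. The maximum is therefore at $z_1$ if $z_1\le\kappa$, at $z_2$ if $z_2\ge\kappa$, and at $z=\kappa$ otherwise. Thus $\rho_{f^\star}(t)=\rho^\star(t/\tau)$, and Theorem 2 applies.

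(b) Suppose that every local minimizer of $\mathcal D$ in SVD form has product $X_0$, in all the instances considered. We first show that

$$w=0\text{ on }[\tau,\infty),\qquad p(x)\le\alpha\max(\tau,x)\text{ for all }x\geq 0.\tag{9}$$

Take $\mathcal A=\sqrt\alpha\,\mathrm{vec}$ and $X_0=tJ$, where $t\in(\tau,T]$ and $J$ is diagonal with $r$ ones and zeros elsewhere. By (3), $\mathcal D$ has a global minimizer in SVD form, and its product must be $X_0$. The residual vanishes there, so the first order condition gives $w(t)=0$. Since $w$ is continuous, non-negative and non-increasing, the first claim follows.

If the second claim fails, then $p(x_0)>\alpha t$ for some $x_0\in(0,\tau)$ and some $t\in(\tau,T]$. The function $\varphi(x)=f(x)+\alpha(x-t)^2$ has $\varphi'(x_0)>0$, so its minimum on $[0,x_0]$ is attained at some $\bar x<x_0$. By von Neumann's trace inequality, every $X$ with $\|X\|_2\le x_0$ satisfies

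$$\mathcal N(X)\ge\sum_{i\le r}\varphi(\sigma_i(X))\ge\mathcal N(\bar xJ).$$

Thus $\bar xJ\ne X_0$ is a local minimizer of $\mathcal N$, and its SVD form is a local minimizer of $\mathcal D$. This contradiction proves (9).

By (9), $T$ satisfies (4). For $y\in(\alpha T,\beta T)$ we have $q(0)<y$, so there is $s>0$ with $q(s)=y$. Then $s\le y/\beta$, and (9) gives $p(s)\le\max(\alpha\tau,y/\kappa)$. Comparing with (8) shows that $\rho_f(T)\ge\rho^\star(T/\tau)>k/r$. Theorem 3 now produces a spurious local minimizer, which is a contradiction.

(c) Under the same supposition for $f_\mu$, (9) gives $\sqrt\mu=p(0)\le\alpha\tau<\alpha T$. By Corollary 2, $\rho_{f_\mu}(T)=\rho_0$, and Theorem 3 applies again. ∎

Unbiasedness is not assumed in (b), since it is forced by (9). The same condition explains the optimality of $f^\star$: it has the pointwise largest derivative that (9) allows.

Part (a) extends to noisy data. If a best least squares fit $X^*=U\Sigma V^T$ of rank at most $r$ has rank exactly $r$, then $U^TY(X^*)=0$ and $Y(X^*)V=0$. It is therefore a target for $f^\star$ when $\sigma_r(X^*)>\tau$ and $\|Y(X^*)\|_2\le\varepsilon<\alpha\tau$. The denominator of (5) is at least $(\alpha\tau-\varepsilon)(y-\varepsilon)$, and maximizing over $y$ gives

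$$\rho_{f^\star}(t)\le\frac{\big(\sqrt{\beta t-\varepsilon}-\sqrt{\alpha t-\varepsilon}\big)^2}{\alpha\tau-\varepsilon}.$$

Under (6), every terminal point then returns this least squares fit exactly.

In rank one, $\tau$ can be computed from the data.

**Corollary 3.** *Let $X_0$ be any rank one matrix, let $b=\mathcal AX_0$, and let $\mathcal A$ have RIP of order $2$ with $\delta=0.56$. Use $k=1$ and $f^\star$ with $\tau=0.95\,\|b\|^2/\|\mathcal A^*b\|_2$. Then every terminal point has $BC^T=X_0$.*

*Proof.* Let $t=\|X_0\|_F$. Since $\|b\|^2=\langle X_0,\mathcal A^*b\rangle\le t\|\mathcal A^*b\|_2$, we have $t>\tau$.

Let $u,v$ be top singular vectors of $\mathcal A^*b$, and let $\mathcal H$ be the compression of $\mathcal A^*\mathcal A$ to the span of $X_0$ and $uv^T$. Its spectrum lies in $[\alpha,\beta]$, so $\mathcal H^2+\alpha\beta I\preceq2\mathcal H$. Therefore

$$2\sqrt{\alpha\beta}\,t\,\|\mathcal A^*b\|_2\le\|\mathcal HX_0\|_F^2+\alpha\beta t^2\le2\|b\|^2.$$

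It follows that $t/\tau\le1/(0.95\sqrt{\alpha\beta})<1.271<\sqrt\kappa$. Since $(\sqrt\kappa-1)^2<0.780$, we get $\rho^\star(t/\tau)<1$, and Theorem 4(a) applies with $T=t$. ∎

## 5. A Globally Convergent Algorithm

The algorithm of [1] alternates a variable projection (VarPro) step, accepted only if it lowers $\mathcal N$, with an SVD of $X=BC^T$. We instead take the SVD of

$$Q(X)=\beta X+Y(X)=\sum_iz_iu_iv_i^T,\qquad z_1\ge z_2\ge\cdots,$$

and continue from the SVD form of

$$X^+=\sum_{i\le k}x_iu_iv_i^T,\qquad x_i\in\operatorname*{arg\,min}_{x\ge0}\ f(x)+\beta x^2-2z_ix.\tag{10}$$

This is a proximal gradient step with a rank constraint. For $f^\star$ it is firm thresholding [17]: $x_i=0$ if $z_i\le\alpha\tau$, $x_i=z_i/\beta$ if $z_i\ge\beta\tau$, and $x_i$ is linear in between.

**Theorem 5.** *Suppose that $(X^*,Y(X^*))$ is a target and that (6) holds, both for the constant $\delta$. Let $\mathcal A$ have RIP of order $2k+r$ with a constant $\delta'<\delta$, and put $\zeta=(\delta-\delta')/(2\delta)$. Then every $X$ of rank at most $k$ satisfies*

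$$\mathcal N(X^+)-\mathcal N(X^*)\le\frac{\mathcal N(X)-\mathcal N(X^*)}{1+\zeta^2},\qquad\|X-X^*\|_F^2\le\frac{\mathcal N(X)-\mathcal N(X^*)}{\zeta^2(\delta-\delta')}.$$

The proof is in Appendix A. The VarPro steps never increase $\mathcal N$, so the iterates converge linearly to $X^*$ from every starting point.

## 6. Examples

### 6.1 Thresholds

Table 1 evaluates the formulas of Theorem 4.

| $k/r$ | 1 | 2 | 4 | 9 |
|---|---|---|---|---|
| No penalty, or the best $f_\mu$ | 0.500 | 0.586 | 0.667 | 0.750 |
| $f^\star$, $T/\tau=2$ | 0.500 | 0.600 | 0.707 | 0.814 |
| $f^\star$, $T/\tau=1.5$ | 0.535 | 0.646 | 0.748 | 0.845 |
| $f^\star$, $T/\tau\to1$ | 0.600 | 0.707 | 0.800 | 0.882 |

*Table 1: Supremum of the RIP constants for which $(\tau,T]$ is recovered.*

The first row corresponds to $\kappa<1+2\sqrt{k/r}$ and the last to $\kappa<1+2\sqrt{k/r}+k/r$.

### 6.2 A Two by Two Problem

Both $1/2$ and $3/5$ appear in one example. Let $k=r=1$, $X_0=\operatorname{diag}(0,1)$, $\delta>1/2$ and

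$$\|\mathcal AX\|^2=\beta\|X\|_F^2-\delta(X_{11}-X_{22})^2.$$

At $X=\operatorname{diag}(x,0)$ we have $Y(X)=\operatorname{diag}(\delta-x,\,1-\delta x)$. For the penalties below, a critical point of this form is a saddle if $1-\delta x>q(x)$, by Lemma 1. It is a local minimizer if the inequality is reversed, by the argument for Theorem 3.

Without a penalty the critical point is $x=\delta$, and it is a local minimizer because $1-\delta^2<\beta\delta$. Adding $f_\mu$ with $\sqrt\mu\le1-\delta$ changes nothing there. With $f^\star$ and $\delta<\tau<1$, the point moves to $x=1-\alpha\tau/\delta$, where $1-\delta x=\alpha(1+\tau)$ and $q(x)=2\delta-\alpha\tau$. It is now a saddle if $\kappa<2+2\tau$. As $\tau\to1$ this becomes $\delta<3/5$.

## 7. Conclusions

A penalty without shrinking bias can remove spurious minima from a bilinear factorization, provided that the factors are kept in SVD form. The penalty $f_\mu$ does not improve the worst case, while $(1-\delta)f_\mu$ with $\sqrt\mu=\tau$ is optimal among differentiable concave penalties. For singular values in a range of bounded ratio, the required number of columns then grows linearly in $\kappa$ instead of quadratically.

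The thresholds are exact for intervals of singular values. For one prescribed spectrum with unequal values, we have shown only that (6) is sufficient.

## A. Proofs

We call an aligned pair $(X,Y)$ with remainder $M$ *stable* if either

- $\operatorname{rank}X<k$ and $\|M\|_2\le w(0)$, or
- $\operatorname{rank}X=k$ and $\|M\|_2\le q(\sigma_i(X))$ for all $i\le k$.

The following two lemmas are proved at the end of the appendix.

**Lemma 1.** *If $\mathcal A$ has RIP of order $2$ with constant $\delta$ and $(B,C)$ is a terminal point, then $(BC^T,Y(BC^T))$ is stable.*

**Lemma 2.** *Let $(X,Y)$ be stable and let $(X^*,Y^*)$ be a target satisfying (6). With $\Delta X=X-X^*$ and $\Delta Y=Y-Y^*$,*

$$\langle\Delta Y+\alpha\Delta X,\ \Delta Y+\beta\Delta X\rangle\ge0,$$

*and equality implies $X=X^*$.*

We also use the following restriction. Given finitely many matrices, let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the sums of their column spaces and row spaces. Put $\mathcal PY=\Pi_1Y\Pi_2$. The range $\mathcal L$ of $\mathcal P$ contains the given matrices, and its elements have rank at most the sum of their ranks.

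If $X$ is one of the given matrices and $(X,Y)$ is aligned with remainder $M$, then $(X,\mathcal PY)$ is aligned with remainder $\mathcal PM$, and $\|\mathcal PM\|_2\le\|M\|_2$. Hence $\mathcal P$ preserves stable pairs and targets. We write $\mathcal H=\mathcal P\mathcal A^*\mathcal A|_{\mathcal L}$, which is self-adjoint on $\mathcal L$.

*Proof of Theorem 2.* Let $X$ be the product at a terminal point, and form $\mathcal P$ from $X$ and $X^*$. By RIP, the spectrum of $\mathcal H$ lies in $[\alpha,\beta]$. By Lemma 1, we can apply Lemma 2 to $(X,\mathcal PY(X))$ and $(X^*,\mathcal PY(X^*))$. Here $\Delta Y=-\mathcal H\Delta X$, so the inner product equals

$$\langle(\alpha I-\mathcal H)\Delta X,\ (\beta I-\mathcal H)\Delta X\rangle\le0.$$

Therefore $X=X^*$.

By RIP, $\mathcal N$ is coercive on the closed set $\operatorname{rank}X\le k$, so it attains its minimum there. By (3), the SVD form of any minimizer is a terminal point. Hence $X^*$ is the only minimizer. ∎

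*Proof of Theorem 3.* Choose $s>0$ and $y\le q(s)$ with

$$k\big(p(s)-\varepsilon\big)\big(q(s)-\varepsilon\big)<r\big(y-p(t)\big)\big(q(t)-y\big).\tag{11}$$

Then $g_1=q(s)-\varepsilon$ and $g_2=q(t)-y$ are positive. Let $J_1$ and $J_2$ be diagonal, with ones in the first $k$ and the next $r$ positions respectively and zeros elsewhere. Put

$$X^*=tJ_2,\qquad Y^*=\varepsilon J_1+w(t)J_2,\qquad G=g_1J_1-g_2J_2.$$

Choose an invertible $\mathcal A$ with

$$\mathcal A^*\mathcal AX=\beta X-2\delta\,\frac{\langle G,X\rangle}{\|G\|_F^2}\,G.$$

The eigenvalues of this operator are $\alpha$ and $\beta$. With $b=\mathcal AX^*+(\mathcal A^*)^{-1}Y^*$ we have $Y(X^*)=Y^*$. This proves part 1 and the final statement.

A direct calculation gives $Q(X)=\beta X+Y(X)=z_1J_1+z_2J_2$, where

$$z_1=\varepsilon+\theta g_1,\qquad z_2=q(t)-\theta g_2,\qquad\theta=2\delta\,\frac{\langle G,X-X^*\rangle}{\|G\|_F^2}.$$

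At $X=xJ_1$ the last equation reads

$$\theta\,(kg_1^2+rg_2^2)=2\delta\,(kg_1x+rg_2t).\tag{12}$$

Inequality (11) can be written $kg_1(g_1-2\delta s)+rg_2(g_2-2\delta t)<0$, so $\theta>1$ at $x=s$. Since $\theta$ increases with $x$, we obtain

$$z_1>q(s)\ge y>z_2\qquad\text{for all }x\ge s.$$

Let $h(x)=\mathcal N(xJ_1)$. Then $h'(x)=2k(q(x)-z_1)$, which is negative at $s$. As $h$ is coercive, its minimum on $[s,\infty)$ is attained at some $\bar x>s$, where $z_1=q(\bar x)$. At this point (12) becomes

$$kg_1\big(p(\bar x)-\varepsilon\big)=rg_2\big(z_2-p(t)\big).$$

The left side is positive by (4). Hence $z_1>z_2>0$ at $\bar X=\bar xJ_1$.

Now let $X$ have rank at most $k$ and be close to $\bar X$. Then $\|Q(X)\|_2=z_1$, and its singular values $\sigma_1,\dots,\sigma_k$ exceed $s$. The function $\Xi(X)=\beta\|X\|_F^2-\|\mathcal AX-b\|^2$ is convex with gradient $2Q(X)$. Averaging its tangent inequality at $X$ over the points $\sigma_iJ_1$ gives

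$$\frac1k\sum_{i=1}^k\Xi(\sigma_iJ_1)\ge\Xi(X)+2\Big(z_1\sum_{i=1}^k\sigma_i-\langle Q(X),X\rangle\Big)\ge\Xi(X).$$

The value of $\mathcal N+\Xi=\mathcal R+\beta\|\cdot\|_F^2$ at $X$ equals its average over the same points. Therefore

$$\mathcal N(X)\ge\frac1k\sum_{i=1}^kh(\sigma_i)\ge h(\bar x)=\mathcal N(\bar X),$$

and $\bar X$ is a local minimizer.

Finally, expanding the data term around $X^*$ and using (4),

$$\begin{aligned}\mathcal N(\bar X)-\mathcal N(X^*)&\ge\mathcal R(\bar X)-\mathcal R(X^*)-2\langle Y^*,\bar X-X^*\rangle+\alpha\|\bar X-X^*\|_F^2\\&=2k\int_0^{\bar x}\big(p(x)-\varepsilon\big)\,dx+2r\int_0^t\big(p(t)-p(x)\big)\,dx>0.\end{aligned}$$

This proves part 2. ∎

*Proof of Theorem 5.* Write $Q=Q(X)$. In (10) we have $z_i=q(x_i)$ if $x_i>0$, and $z_i\le w(0)$ if $x_i=0$. Since the $z_i$ are ordered, $(X^+,Q-\beta X^+)$ is stable.

By von Neumann's trace inequality, $X^+$ minimizes $\mathcal R(X')+\beta\|X'\|_F^2-2\langle Q,X'\rangle$ over $\operatorname{rank}X'\le k$. Up to a constant, this function equals

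$$\mathcal N(X')+\beta\|X'-X\|_F^2-\|\mathcal A(X'-X)\|^2.$$

Form $\mathcal P$ from $X$, $X^+$ and $X^*$, and put $\mathcal K=\beta I-\mathcal H$. Its spectrum lies in $[\delta-\delta',\delta+\delta']$. Write $\|W\|_{\mathcal K}^2=\langle W,\mathcal KW\rangle$, $\Delta=X-X^*$ and $\Delta^+=X^+-X^*$. Comparing $X^+$ with $X'=X$ and with $X'=X^*$ gives

$$\mathcal N(X)-\mathcal N(X^+)\ge\|\Delta-\Delta^+\|_{\mathcal K}^2,\qquad\mathcal N(X^+)-\mathcal N(X^*)\le\|\Delta\|_{\mathcal K}^2.\tag{13}$$

Apply Lemma 2 to $(X^+,\mathcal PQ-\beta X^+)$ and $(X^*,\mathcal PY(X^*))$. The two factors of the inner product are $\mathcal K\Delta-2\delta\Delta^+$ and $\mathcal K\Delta$. Hence

$$2\delta\,\langle\mathcal K\Delta,\Delta^+\rangle\le\|\mathcal K\Delta\|_F^2\le(\delta+\delta')\|\Delta\|_{\mathcal K}^2.$$

Thus $\langle\mathcal K\Delta,\Delta-\Delta^+\rangle\ge\zeta\|\Delta\|_{\mathcal K}^2$, and the Cauchy–Schwarz inequality gives $\|\Delta-\Delta^+\|_{\mathcal K}\ge\zeta\|\Delta\|_{\mathcal K}$. With (13),

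$$\mathcal N(X)-\mathcal N(X^+)\ge\zeta^2\|\Delta\|_{\mathcal K}^2\ge\zeta^2\big(\mathcal N(X^+)-\mathcal N(X^*)\big).$$

This is the first claim. The second follows from the left inequality, since $\mathcal K\succeq(\delta-\delta')I$ and $\mathcal N(X^+)\ge\mathcal N(X^*)$ by Theorem 2. ∎

It remains to prove the lemmas.

*Proof of Lemma 1.* Let $Y=Y(BC^T)$ and $x_i=\|B_i\|^2=\|C_i\|^2$. The gradient of $\Psi$ vanishes in SVD form, so the first order conditions are

$$YC_i=w(x_i)B_i,\qquad Y^TB_i=w(x_i)C_i.$$

Hence the pair is aligned. Suppose that its remainder $M$ is non-zero, and let $u,v$ be top singular vectors of $M$. They are orthogonal to the columns of $B$ and $C$, respectively.

Fix $i\le k$ and replace $(B_i,C_i)$ by $(B_i+hu,\,C_i+hv)$. This preserves SVD form and changes the penalty by $2w(x_i)h^2+o(h^2)$. The product changes by

$$W=h(uC_i^T+B_iv^T)+h^2uv^T,$$

which has rank at most two. The data term therefore changes by

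$$-2\langle Y,W\rangle+\|\mathcal AW\|^2\le-2\|M\|_2h^2+\beta(2x_ih^2+h^4).$$

The second order condition gives $\|M\|_2\le w(x_i)+\beta x_i=q(x_i)$. If the rank is less than $k$, some $x_i$ is zero, and $q(0)=w(0)$. ∎

*Proof of Lemma 2.* Pad all matrices with zeros to make them square. Since the pairs are aligned, there are orthonormal bases such that

$$X=\sum_ix_iu_iv_i^T,\qquad Y=\sum_iy_iu_iv_i^T,\qquad x_i,y_i\ge0,$$

and likewise for the starred pair. Let $\ell=\operatorname{rank}X$. Order the indices so that $x_i>0$ for $i\le\ell$ and $x_j^*=t_j$ for $j\le r$. Put $p_i=y_i+\alpha x_i$ and $q_i=y_i+\beta x_i$, and define $p_j^*,q_j^*$ in the same way.

The matrices with entries $\xi_{ij}=\langle u_i,u_j^*\rangle$ and $\eta_{ij}=\langle v_i,v_j^*\rangle$ are orthogonal, so $\pi_{ij}=(\xi_{ij}^2+\eta_{ij}^2)/2$ is doubly stochastic. Using $\xi_{ij}\eta_{ij}=\pi_{ij}-(\xi_{ij}-\eta_{ij})^2/2$, the inner product in the lemma expands to

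$$\sum_{i,j}\pi_{ij}\Gamma_{ij}+\frac12\sum_{i,j}(\xi_{ij}-\eta_{ij})^2(p_iq_j^*+q_ip_j^*),\tag{14}$$

where $\Gamma_{ij}=(p_i-p_j^*)(q_i-q_j^*)$. The second sum is non-negative. We split the first into four blocks and write $d(x)=(p(x)-\varepsilon)(q(x)-\varepsilon)$.

1. For $i\le\ell$ and $j\le r$, we have $\Gamma_{ij}=(p(x_i)-p(t_j))(q(x_i)-q(t_j))$. By (4), both factors have the sign of $x_i-t_j$. So $\Gamma_{ij}\ge0$, with equality only if $x_i=t_j$.
2. For $i>\ell$ and $j>r$, we have $\Gamma_{ij}=(y_i-y_j^*)^2\ge0$.
3. For $i\le\ell$ and $j>r$, we have $\Gamma_{ij}\ge d(x_i)>0$, because $y_j^*\le\varepsilon<p(x_i)$.
4. For $i>\ell$ and $j\le r$, we have $\Gamma_{ij}=-(y_i-p(t_j))(q(t_j)-y_i)$.

We claim that blocks 3 and 4 together contribute a non-negative amount, which is zero only if $\pi$ vanishes on both.

If $\ell<k$, then $y_i\le w(0)=p(0)<p(t_j)$ in block 4. Hence $\Gamma_{ij}>0$ there, and the claim holds.

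If $\ell=k$, let $d_0=\min_{i\le k}d(x_i)$, attained at the singular value $s$. Stability gives $y_i\le q(s)$ for $i>k$. By (5), $\Gamma_{ij}\ge-\rho_f(t_j)d_0$ in block 4. For $j\le r$ put $\lambda_j=\sum_{i>k}\pi_{ij}\in[0,1]$. Block 4 has total mass $\sum_j\lambda_j$, and block 3 has total mass $k-r+\sum_j\lambda_j$. Their contribution is therefore at least

$$d_0\Big(k-r+\sum_j\lambda_j\big(1-\rho_f(t_j)\big)\Big)=d_0\sum_j\Big((1-\lambda_j)(k_j-1)+\lambda_j\big(k_j-\rho_f(t_j)\big)\Big).$$

By (6) this is non-negative. It is zero only if $\lambda_j=0$ and $k_j=1$ for all $j$, in which case both masses vanish. This proves the claim, and hence the inequality.

If (14) is zero, then $\pi_{ij}=0$ whenever $x_i\ne x_j^*$, and $\xi_{ij}=\eta_{ij}$ whenever $x_ix_j^*>0$. The same expansion then gives

$$\|X-X^*\|_F^2=\sum_{i,j}\pi_{ij}(x_i-x_j^*)^2+\sum_{i,j}(\xi_{ij}-\eta_{ij})^2x_ix_j^*=0,$$

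so $X=X^*$. ∎
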